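# Low-Degree Fourier Coefficients Approximately Determine Satisfiability Thresholds for Robust Constraint Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Ermon bounded the satisfiability threshold of a random boolean CSP using the Fourier coefficients of degree at most two of its constraint function. We ask how much of the spectrum the threshold itself depends on.

We answer this for robust constraint functions. These have mean bounded away from 0 and 1, and the mean stays bounded away from 0 when a large enough constant number of variables is fixed. For such functions, the coefficients of degree $\tilde O(\epsilon^{-2})$ determine the threshold to within $\epsilon$, whatever the arity, and degree $\Omega(\log(1/\epsilon))$ is necessary. Their thresholds can also be estimated, by a nonuniform algorithm, from a number of queries independent of the arity. Finally, for monotone functions with mean bounded away from 0 and 1, the first moment bound is asymptotically exact if and only if Wei and Ermon's symmetrization penalty tends to zero.

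## 1 Introduction

A random constraint satisfaction problem (CSP) applies a fixed boolean function $f$ to $m$ random tuples of literals over $n$ variables. As $m/n$ grows, the instance goes from satisfiable to unsatisfiable. A basic goal is to understand which properties of $f$ govern the location of this transition.

Creignou and Daudé (2003) gave bounds for general constraints. Montanari, Restrepo, and Tetali (2011) used Fourier analysis to obtain asymptotically tight bounds for a class of functions invariant under negating all variables. Wei and Ermon (2017) extended the weighted second moment method of Achlioptas and Peres (2004) to every $f$. Their lower and upper bounds involve only Fourier coefficients of degree at most two, but they can be far apart. For majority of large arity, the bounds are about $0.111$ and $1$.

In this paper, we ask whether the true threshold is also a function of the low-degree spectrum. Two functions with the same low-degree coefficients can differ on a constant fraction of their inputs. Moreover, satisfiability can be lost through a single constraint, so an approximation in $L^2$ does not obviously say anything about it. We show that *for robust constraint functions, a number of Fourier levels independent of the arity determines the threshold to any given accuracy*. The class includes all transitive functions of large arity with mean bounded away from 0 and 1, such as majority, composed majorities, MOD-3, and balanced tribes.

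The closest earlier results are of three kinds. Jones et al. (2022) showed that the Fourier weights of $f$ determine the leading correction to the optimum of a random Max-CSP at very large density, far above the threshold. Nakajima and Sun (2023), following Talagrand (2011) and Xu (2021), proved sharp threshold and universality results for dense perceptron models. From that line of work we borrow the use of a truncated free energy together with a tail bound for adding one constraint. For $k$-SAT, Panchenko (2026), building on Carenini (2026) and OpenAI (2026), showed that $o(n)$ violations at one density imply satisfiability at every smaller density. The constants there depend on $k$. Our main technical step passes from a small *constant* fraction of violations to none, with the constant independent of $k$.

## 2 Notation and Preliminaries

### 2.1 Random CSPs

Let $\Omega=[n]\times\{+,-\}$ be the set of literals, and put $\sigma(i,\pm)=\pm\sigma_i$ for $\sigma\in[-1,1]^n$. A constraint function is a map $f:\{-1,1\}^k\to\{0,1\}$. Each $\omega\in\Omega^k$ gives a constraint
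$$f_\omega(\sigma)=f(\sigma(\omega_1),\dots,\sigma(\omega_k)).$$
The instance $C_f(n,m)$ consists of $m$ independent uniform constraints. Sampling without replacement is discussed in Appendix B.

Let $r_{f,\mathrm{sat}}$ be the supremum of the $r$ for which $\Pr[C_f(n,rn)\text{ is satisfiable}]\to1$. Let $r_{f,\mathrm{unsat}}$ be the infimum of the $r$ for which this probability tends to 0. We do not assume that these are equal. The symbol $r_f$ stands for either one, with the same choice throughout a statement.

The arity is fixed as $n\to\infty$, and we ignore the rounding of $rn$. In the proofs, $o(1)$ terms may depend on every parameter except $n$, but they are uniform over the probability measures involved. If a hypothesis holds along a subsequence of $n$, the conclusion holds along that subsequence. Constants $c,C>0$ depend only on the parameter $p$ introduced below.

### 2.2 Fourier Expansion and Robustness

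We identify $f$ with its multilinear expansion $\sum_S\hat f(S)\prod_{j\in S}u_j$ (O'Donnell 2014), and write $f^{\le d}$ for the terms with $|S|\le d$. If $\sigma,\tau\in\{-1,1\}^n$ have overlap $R=\langle\sigma,\tau\rangle/n$, then every real function $h$ on $\{-1,1\}^k$ satisfies
$$\mathbb E_\omega[h_\omega(\sigma)h_\omega(\tau)]=\sum_S\hat h(S)^2R^{|S|}.\tag{1}$$

The first moment bound is $r_f\le r_{f,\mathrm{up}}=\log2/\log(1/\hat f(\emptyset))$. Wei and Ermon's lower bound is a function of $\hat f(\emptyset)-\Delta(f)$, where
$$\Delta(f)=\frac{\mathbf 1^TA^+A\mathbf 1}{2^k}=\max_{x\in\mathbb R^k}\mathbb E_u\big[f(u)\big(2\langle x,u\rangle-\langle x,u\rangle^2\big)\big]\tag{2}$$
and the columns of $A$ are the solutions of $f$. They call $\Delta(f)$ the symmetrization penalty.

**Definition 1 (Robust function).** Let $0<p<1/2$. A constraint function is *$(p,t)$-robust* if its mean is at most $1-p$, and every function obtained from it by fixing at most $t$ variables has mean at least $p$.

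Informally, a robust function is far from implying any short clause.

**Example 1 (Transitive functions).** Suppose $f$ is invariant under a transitive group of permutations of its variables. The orbit of a nonempty set $S$ has at least $k/|S|$ members, so $|\hat f(S)|\le\sqrt{|S|/k}$. Fixing $t$ variables therefore changes the mean by at most $2^t\sqrt{t/k}$. If $\hat f(\emptyset)\in[p,1-p]$ and $k$ is large in terms of $p$ and $t$, then $f$ is $(p/2,t)$-robust.

## 3 Main Results

**Theorem 1.** *For all $p,\epsilon\in(0,1/2)$ there are $t$, $\delta>0$, and*
$$d=O_p\big(\epsilon^{-2}\log^3(1/\epsilon)\big)$$
*such that any two $(p,t)$-robust functions $f,g$ of the same arity satisfy*
$$\|f^{\le d}-g^{\le d}\|_2\le\delta\quad\Longrightarrow\quad|r_f-r_g|\le\epsilon .$$

**Corollary 1.** *For all $p,\epsilon\in(0,1/2)$ there are $d$ and $\delta>0$ such that the same implication holds for all transitive $f,g$ of equal arity with means in $[p,1-p]$.*

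**Example 2.** Start from $k$-MAJORITY and keep only its solutions of odd parity, only those of even parity, or a random half. For every fixed $d$, all three functions have low-degree part approaching that of $\frac12\mathrm{MAJ}$ as $k\to\infty$ (in probability, for the random half). Their thresholds therefore agree asymptotically, although the first two have no solution in common.

The degree in Theorem 1 has to grow as $\epsilon\to0$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d,t\ge1$, there are $(1/20,t)$-robust functions $f,g$ with $f^{\le d}=g^{\le d}$ and $r_g\ge r_f+e^{-Cd}$.*

There are about $k^d$ coefficients of degree at most $d$, but it is not necessary to read them all.

**Theorem 3.** *For all $p,\epsilon\in(0,1/2)$ there are $t$, $Q$, and a randomized algorithm with the following property. Given the arity of a $(p,t)$-robust function $f$, it makes $Q$ nonadaptive queries to $f$ and outputs $r_f$ to within $\epsilon$ with probability at least $2/3$.*

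The algorithm is nonuniform. It uses a finite table depending only on $p$ and $\epsilon$, and we prove only that this table exists.

### 3.1 Connecting Thresholds with the Symmetrization Penalty

Wei and Ermon asked whether their penalty reflects a real loss or is an artifact of the second moment method. Let $W(f)=\sum_j\hat f(\{j\})^2$. A sequence of functions is *noise sensitive* if $\|f^{\le d}-\hat f(\emptyset)\|_2\to0$ for every $d$.

**Theorem 4.** *Consider constraint functions with mean in $[p,1-p]$.*

1. *Every such $f$ satisfies $r_f\le r_{f,\mathrm{up}}-cW(f)^2$.*
2. *Along every noise sensitive sequence, $r_{f,\mathrm{up}}-r_f\to0$.*
3. *Along a sequence of monotone functions, $r_{f,\mathrm{up}}-r_f\to0$ if and only if $\Delta(f)\to0$.*

Thus balanced tribes attain the first moment bound asymptotically, while majority and $a\text{-MAJ}\otimes3\text{-MAJ}$ remain a constant below it.

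## 4 Proof Strategy

We first allow constraints to be violated at a fixed price. The resulting weighted count of assignments depends mainly on the low-degree spectrum. We then show that a large weighted count forces an exact solution.

Fix $s\in(0,1/10]$. For $f$ with values in $[0,1]$, put $w=f+(1-f)e^{-\beta}$ and
$$Z=\sum_{\sigma\in\{-1,1\}^n}\prod_{\omega}w_\omega(\sigma),\qquad \Phi_f(m,\beta)=\frac1n\,\mathbb E\log(e^{2sn}+Z),$$
where the product runs over $m$ random constraints. One constraint changes the logarithm by at most $\beta$. By McDiarmid's inequality, for $m=O(n)$ the logarithm equals $n\Phi_f+o(n)$ with high probability.

We will change one constraint at a time. Let $Z^-$ be the sum with constraint $\omega$ removed, and let $\nu$ be the probability measure proportional to its terms. Then $Z=Z^-\nu(w_\omega)$, where $\nu(\cdot)$ denotes expectation, and $\nu$ is independent of $\omega$. There are two cases.

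- If $Z^-\le e^{sn}$, the constraint affects $\log(e^{2sn}+Z)$ by at most $e^{-sn}$.
- Otherwise $\nu$ is *diffuse*, meaning that every assignment has mass at most $e^{-sn}$. Replacing $w$ by $w'$ in this constraint changes the logarithm by at most $|\log\nu(w_\omega)-\log\nu(w'_\omega)|$.

Define $\gamma\in(0,1/2)$ by $-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)=s/2$, so that $\gamma\ge cs/\log(1/s)$. A Hamming ball of radius $\gamma n$ has at most $e^{sn/2}$ points. Hence, for diffuse $\nu$ and any $\tau\in\{-1,1\}^n$,
$$\nu\{\sigma:|\langle\sigma,\tau\rangle|>(1-2\gamma)n\}\le2e^{-sn/2}.\tag{3}$$

**Lemma 1.** *For all $f,g:\{-1,1\}^k\to[0,1]$, all $d$, and $m=O(n)$,*
$$|\Phi_f(m,\beta)-\Phi_g(m,\beta)|\le\frac mn\,e^\beta\big(\|f^{\le d}-g^{\le d}\|_2+e^{-\gamma d}\big)+o(1).$$

*Proof.* Replace $f$ by $g$ in one constraint at a time. Weights are at least $e^{-\beta}$, so in the diffuse case a step changes the logarithm by at most $e^\beta|\nu(f_\omega-g_\omega)|$. By (1) and (3),
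$$\mathbb E_\omega\,\nu(f_\omega-g_\omega)^2\le\|f^{\le d}-g^{\le d}\|_2^2+(1-2\gamma)^d+o(1).$$
Take square roots and sum over the constraints. ∎

### 4.1 From Weighted Counts to Solutions

Robustness makes it unlikely that one constraint removes nearly all of a diffuse measure. The next lemma is proved in Appendix B.

**Lemma 2.** *For all $p,s,u_0$ there is $t$ with the following property. If $f$ is $(p,t)$-robust, $n$ is large, and $\nu$ is diffuse, then for all integers $0\le u\le u_0$,*
$$\Pr_\omega[\nu(f_\omega)\le e^{-u}]\le7e^{-\gamma u}/p .$$

This lets us raise $\beta$ to a large constant, but not to infinity. For example, if $\nu$ is uniform on a subcube with half the variables fixed, a constraint removes all of $\nu$ with positive probability. A different argument is needed to eliminate the last violations.

For a partial assignment $\rho$, let $H(\rho)$ be the least number of constraints violated by an extension of $\rho$. Put $v(\eta)=\mathbb E H(\rho)/n$, where $\rho$ fixes $\lfloor\eta n\rfloor$ variables. By symmetry this does not depend on the choice of $\rho$, and it is nondecreasing in $\eta$.

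**Proposition 1.** *There is $\eta_0=\eta_0(p)>0$ with the following property. Let $f$ be $(p,21)$-robust and $m\le n/p$. If $v(\eta)\le\eta^4$ for some fixed $\eta\in(0,\eta_0]$, then $C_f(n,m)$ is satisfiable with high probability.*

The proof, in Appendix A, shows that the hypothesis at $\eta$ implies the hypothesis at $\eta/2$. Together, the two results give a criterion at a fixed value of $\beta$.

**Proposition 2.** *For all $p$ and $s\le1/10$ there are $\beta_0=O_p(s^{-1}\log^2(1/s))$ and $t$ with the following property. If $f$ is $(p,t)$-robust, $m\le n/p$, and $\Phi_f(m,\beta_0)\ge5s$, then $C_f(n,m)$ is satisfiable with high probability.*

*Proof.* Choose an even integer $\beta_0=O_p(\gamma^{-1}\log(1/s))$ such that
$$e^{-\beta_0/2}+\frac7p\sum_{u\ge\beta_0/2}(u+1)e^{-\gamma u}\le ps.\tag{4}$$
Choose $\eta\le\eta_0$ with $\eta+\beta_0\sqrt{\eta/p}\le s$, and put $\beta_1=\lceil\eta^{-4}\rceil$. Take $t\ge21$ from Lemma 2 with $u_0=\beta_1$.

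First we fix $K=\lfloor\eta n\rfloor$ variables. Split $Z$ into $2^K$ sums $Z_\rho$ according to their values. The variables $\log(e^{2sn}+Z_\rho)$ have a common mean and bounded differences $\beta_0$. Their expected maximum therefore exceeds that mean by at most $\beta_0\sqrt{mK}$. It follows that
$$\mathbb E\log(e^{2sn}+Z_\rho)\ge5sn-K\log2-\beta_0\sqrt{mK}\ge4sn .$$

Next we raise $\beta_0$ to $\beta_1$ in $Z_\rho$, one constraint at a time. In the diffuse case, write $x=\nu(f_\omega)$. A step costs at most
$$\log\frac{x+(1-x)e^{-\beta_0}}{x+(1-x)e^{-\beta_1}} .$$
This is at most $e^{-\beta_0/2}$ when $x\ge e^{-\beta_0/2}$, and it is always at most $\min(\beta_1,\log(1/x))$. By Lemma 2 and (4), its expectation is at most $ps$.

After all steps, $\mathbb E\log(e^{2sn}+Z_\rho)\ge3sn-o(n)$. By concentration, with high probability $1\le Z_\rho\le2^ne^{-\beta_1H(\rho)}$. Hence $v(\eta)\le(\log2)/\beta_1+o(1)\le\eta^4$, and Proposition 1 applies. ∎

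### 4.2 Proving the Main Theorem

*Proof of Theorem 1.* Put $s=\epsilon p/8$ and take $\beta_0,t$ from Proposition 2. Choose $d$ and $\delta$ so that $e^{\beta_0}(\delta+e^{-\gamma d})\le ps$. This is possible with $d=O_p(\epsilon^{-2}\log^3(1/\epsilon))$.

Let $r>\epsilon$, and suppose that $C_f(n,rn)$ is satisfiable with probability bounded away from zero along some sequence of $n$. The first moment bound gives $r\le1/p$. Let $N$ count the solutions of the first $m=(r-\epsilon)n$ constraints. Applying a union bound to the remaining constraints,
$$\Pr[C_f(n,rn)\text{ is satisfiable and }N\le e^{7sn}]\le e^{7sn}(1-p)^{\epsilon n}\le e^{-sn}.$$
Thus $Z\ge N>e^{7sn}$ with probability bounded away from zero. Concentration gives $\Phi_f(m,\beta_0)\ge7s-o(1)$, and Lemma 1 gives $\Phi_g(m,\beta_0)\ge6s-o(1)$.

By Proposition 2, $C_g(n,(r-\epsilon)n)$ is satisfiable with high probability along the same sequence. This proves $r_g\ge r_f-\epsilon$ for both kinds of threshold. Exchanging $f$ and $g$ completes the proof. ∎

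## 5 Conclusion

For robust constraint functions, the satisfiability threshold is a uniformly continuous function of the low-degree Fourier spectrum. The degree needed for accuracy $\epsilon$ lies between $\Omega(\log(1/\epsilon))$ and $\tilde O(\epsilon^{-2})$, and we do not know its true order. Our proof also requires the robustness parameter $t$ to grow as $\epsilon$ decreases. Whether uniform continuity holds for all functions with mean bounded away from 0 and 1, including those that imply short clauses, remains open.

## Appendix A: Removing the Last Violations

We need three lemmas. Write $T_ah(x)=h(ax)$ for the noise operator.

**Lemma 3.** *Let $h:\{-1,1\}^k\to[0,1]$ have positive mean, let $0<\lambda<1$, and let $0\le a_j\le1-\lambda$. For uniform $x$ and $\theta>0$,*
$$\Pr[h(a_1x_1,\dots,a_kx_k)\le\theta]\le\theta^\lambda/\mathbb Eh.$$

*Proof.* Borell's (1982) reverse hypercontractive inequality states that $\|T_ag\|_{q}\ge\|g\|_{q'}$ for $g\ge0$, $q<q'<1$, and $0\le a\le\sqrt{(1-q')/(1-q)}$. Our function equals $T_{1-\lambda}g$ for a $[0,1]$-valued $g$ with the same mean as $h$. Taking $q'=\lambda=-q$ gives
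$$\mathbb E(T_{1-\lambda}g)^{-\lambda}\le1/\mathbb Eg^\lambda\le1/\mathbb Eh.$$
Now apply Markov's inequality. ∎

The second lemma is a form of the pinning lemma (Montanari 2008; Raghavendra and Tan 2012).

**Lemma 4.** *Fix $f$ and $\theta>0$. For every probability measure $\nu$ on $\{-1,1\}^n$,*
$$\Pr_\omega[\nu(f_\omega)\le\theta/4]\le2\max_{\mathcal E}\Pr_\omega[f_\omega(\mu^{\mathcal E})\le\theta]+o(1).$$
*Here $\mathcal E$ ranges over sets with $\nu(\mathcal E)\ge4^{-\sqrt n}$, and $\mu^{\mathcal E}$ is the mean of $\sigma$ conditioned on $\mathcal E$.*

*Proof.* Take independent uniform indices $i_1,i_2,\dots$. Let $h_\ell$ be the entropy of $\sigma_{i_{\ell+1}}$ given the indices and $\sigma_{i_1},\dots,\sigma_{i_\ell}$. This sequence is nonincreasing and lies in $[0,\log2]$, so some $\ell\le\sqrt n$ has $h_\ell-h_{\ell+k}\le k/\sqrt n$.

Condition on the first $\ell$ values. The average relative entropy of the next $k$ values from the product of their marginals is $\sum_{j<k}(h_\ell-h_{\ell+j})\le k^2/\sqrt n$. Fix $i_1,\dots,i_\ell$ achieving this bound. Their values partition the cube into cells $\mathcal E$. By Pinsker's inequality, $|\nu(f_\omega\mid\mathcal E)-f_\omega(\mu^{\mathcal E})|$ has average $o(1)$ over $\mathcal E$ and $\omega$.

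If $\nu(f_\omega)\le\theta/4$, the cells with $\nu(f_\omega\mid\mathcal E)\le\theta/2$ have total mass at least $1/2$. Cells of mass below $4^{-\sqrt n}$ have total mass at most $2^{-\sqrt n}$. Averaging over $\omega$ gives the claim. ∎

**Lemma 5.** *Let $f$ be $(p,4)$-robust and $0<\lambda<1$. Suppose $\mu\in[-1,1]^n$ has at most $bn$ coordinates with $|\mu_i|>1-\lambda$, where $b\le1/2$. Then*
$$\Pr_\omega[f_\omega(\mu)\le\theta]\le Cb^5+2\theta^\lambda/p .$$

*Proof.* Put $\kappa=p/10$. Let $z_1,z_2,\dots$ be independent symmetric variables in $[-1,1]$ with $\mathbb Ez_i^2\le b$. We claim the following for $0\le j\le4$. If $h$ is $[0,1]$-valued and all its restrictions of at most $j$ variables have mean at least $a$, then
$$\Pr[h(z)<a-(j+1)\kappa]\le(Cb)^{j+1}.\tag{5}$$

The vectors of partial derivatives $M_i=(\partial_Sh(z_1,\dots,z_i,0,\dots,0))_{|S|\le4}$ form a martingale, and
$$\mathbb E\|M_i-M_0\|_2^2\le\sum_T\hat h(T)^2\sum_{S\subsetneq T,\ |S|\le4}b^{|T|-|S|}\le Cb .$$
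Let $h_i$ be the function of the remaining variables after substituting $z_1,\dots,z_i$. Call $i$ bad if some restriction of at most $j$ variables of $h_i$ has mean below $a-\kappa$. Such a mean is a signed sum of at most 16 entries of $M_i$, and the same sum is at least $a$ at time 0. By Doob's inequality, a bad time occurs with probability at most $Cb$.

If no time is bad, then $h(z)\ge a-\kappa$. This proves (5) for $j=0$. For $j\ge1$, condition on the history up to the first bad time $i$. Each restriction of at most $j-1$ variables of $h_i$ is a convex combination of restrictions of at most $j$ variables of $h_{i-1}$. Its mean is therefore at least $a-\kappa$, and induction proves (5).

Now let $z_j=\mu(\omega_j)$ if $|\mu(\omega_j)|>1-\lambda$, and $z_j=0$ otherwise. By (5), $f(z)\ge p/2$ except with probability $Cb^5$. Condition on $z$ and on all $|\mu(\omega_j)|$. The remaining signs are uniform, and the function of the remaining variables has mean $f(z)$. Lemma 3 finishes the proof. ∎

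*Proof of Proposition 1.* Suppose that $v(\eta)\le\eta^4$, where $n^{-1/10}\le\eta\le\eta_0$. We will bound $v(\eta/2)$. In this proof, $\beta=\eta^{-3/2}$.

**A tilted measure.** Let $\rho$ fix $\lfloor\eta n/2\rfloor$ variables. Let $y\in\{-1,0,1\}^n$ have independent coordinates, each equal to $+1$ and to $-1$ with probability $\eta/8$. We call this law the prior. Extend $\rho$ to a partial assignment $\rho y$ by setting $\sigma_i=y_i$ at every other index with $y_i\ne0$.

Reweight the prior by $e^{-\beta H(\rho y)}$, with normalizing constant $\Xi=\mathbb E_ye^{-\beta H(\rho y)}$. Then choose $\sigma$ uniformly among the optimal extensions of $\rho y$. Let $H^-$, $\Xi^-$, and $\nu$ be the minimum, the normalizing constant, and the law of $(y,\sigma)$ when the last constraint $\omega$ is omitted.

If an optimal extension for $H$ violates $\omega$, then $H\ge H^-+1$. If an optimal extension for $H^-$ satisfies $\omega$, then $H=H^-$, so $\Xi\ge\Xi^-\nu(f_\omega)$. In the full instance, $\sigma$ therefore violates $\omega$ with probability at most
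$$e^{-\beta}\,\Xi^-/\Xi\le e^{-\beta}/\nu(f_\omega).$$
Since $\sigma$ extends $\rho$ and the constraints are exchangeable,
$$v(\eta/2)\le\frac1p\Big(e^{-\beta/2}+\Pr[\nu(f_\omega)\le e^{-\beta/2}]\Big).\tag{6}$$

Under the prior, $\rho y$ fixes at most $\eta n$ variables except with probability $e^{-c\eta n}$. So $\mathbb E_yH^-(\rho y)$ has mean at most $\eta^4n+o(1)$. It changes by at most 1 when a constraint changes, and $\eta^4n\ge n^{3/5}$. Hence it is at most $2\eta^4n$, except on an event of probability at most $n^{-2}$. Outside that event, Jensen's inequality shows that
$$\text{the law of }y\text{ under }\nu\text{ has density at most }1/\Xi^-\le e^{2\eta^{5/2}n}\tag{7}$$
with respect to the prior. Fix the first $m-1$ constraints so that (7) holds. We bound the probability in (6) in two ranges.

**Range 1: $\eta$ is a constant.** Let $\mathcal E$ be as in Lemma 4. Conditioned on $\mathcal E$, the law of $y$ has relative entropy at most $2\eta^{5/2}n+2\sqrt n$ from the prior.

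Suppose $i$ is not fixed by $\rho$ and $|\mu_i^{\mathcal E}|>1-\eta/8$. Then $\sigma_i$, and hence $y_i$, takes one of the values $\pm1$ with probability below $\eta/16$. The law of $y_i$ thus has relative entropy at least $c\eta$ from its prior. Relative entropy from a product measure is superadditive. So, including those fixed by $\rho$, the number of indices with $|\mu_i^{\mathcal E}|>1-\eta/8$ is at most
$$\eta n/2+C\eta^{3/2}n+o(n)\le\eta n.$$

Apply Lemmas 4 and 5 with $b=\eta$, $\lambda=\eta/8$, and $\theta=4e^{-\beta/2}$. Then (6) gives
$$v(\eta/2)\le C\eta^5+Ce^{-\eta^{-1/2}/16}+o(1)\le(\eta/2)^4,$$
provided $\eta_0$ is small in terms of $p$ alone.

**Range 2: $n^{-1/10}\le\eta\le\eta_1$, where $\eta_1$ is small in terms of $k$ and $p$.** We claim that $\mathcal B=\{\omega:\nu(f_\omega)\le e^{-\beta/2}\}$ has density at most $\eta^{11}$ in $\Omega^k$. Suppose otherwise. We pass to a spread section of $\mathcal B$, as in Alweiss et al. (2021).

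Put $L=\eta^{-1/2}$. Choose $T\subseteq[k]$ and literals $\omega_T$ maximizing $L^{-|T|}$ times the density of the section $\mathcal B'=\{\omega':(\omega_T,\omega')\in\mathcal B\}$. The maximum exceeds $L^{-22}$, so $|T|\le21$. Let $\phi$ be the density of the uniform law on $\mathcal B'$ with respect to uniform literals. Maximality gives
$$\mathbb E[\phi\mid\omega'_S]\le L^{|S|}\qquad\text{for all }S\subseteq[k]\setminus T.\tag{8}$$

Condition $\nu$ on the most likely values $u_T$ of the literals $\omega_T$, and call the result $\nu'$. By robustness, $u_T$ extends to a solution $u$ of $f$. Thus every $\omega'\in\mathcal B'$ satisfies
$$\nu'\{\sigma(\omega'_j)=u_j\text{ for all }j\notin T\}\le2^{21}e^{-\beta/2}.\tag{9}$$

Let $N=\lceil kL\rceil$, and for each $j\notin T$ take a list of $N$ independent uniform literals. Let $X$ be the average of $\phi$ over all choices of one entry from each list. Then $\mathbb EX=1$, and (8) gives
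$$\mathbb EX^2\le\sum_S(L/N)^{|S|}\le e.$$
So with probability at least $1/e$, some choice lies in $\mathcal B'$.

We now produce nearly uniform lists from a sample $(y,\sigma)$ of $\nu'$. Independently of the sample, choose uniformly random disjoint ordered windows of $M=\lceil8N/\eta\rceil$ indices, one for each $j\notin T$. In window $j$, take the first $N$ indices $i$ with $y_i\ne0$, and give each the sign $u_jy_i$. If $i$ is not fixed by $\rho$, the resulting literal has value $u_j$ under $\sigma$.

By Han's inequality, a uniformly random set of $K$ coordinates carries on average at most a $K/n$ fraction of the relative entropy from a product measure. By (7), the values of $y$ on the windows have average relative entropy at most
$$kM\big(2\eta^{5/2}+21/n\big)=O_k(\eta)$$
from the prior. By Pinsker's inequality, we may compute the law of the lists under the prior, with total variation error $O_k(\sqrt\eta)$.

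Under the prior, all lists are filled except with probability $ke^{-N/4}$. Filled lists are within total variation $(kN)^2/n$ of independent uniform literals. They contain a variable fixed by $\rho$ with probability at most $kN\eta$. All these errors are $O_k(\sqrt\eta)$.

Hence, with probability at least $1/4$, some $\omega'\in\mathcal B'$ drawn from the windows has $\sigma(\omega'_j)=u_j$ for all $j\notin T$. But the windows are independent of $\sigma$, so (9) bounds this probability by $(2M)^k2^{21}e^{-\beta/2}$. For small $\eta_1$ this is below $1/4$, a contradiction. The claim follows, and (6) gives
$$v(\eta/2)\le p^{-1}\big(e^{-\beta/2}+\eta^{11}+n^{-2}\big)\le3\eta^{11}/p\le(\eta/2)^4.\tag{10}$$

**Iteration.** Halve $\eta$ repeatedly. A bounded number of steps in Range 1 reaches Range 2. Continue until $n^{-1/10}\le\eta<2n^{-1/10}$. Then (10) shows that the expected minimum number of violated constraints is at most $3n\eta^{11}/p=O(n^{-1/10})$. Markov's inequality completes the proof. ∎

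## Appendix B: Proofs and Loose Ends

### B.1 Proofs

*Proof of Lemma 2.* The argument is in the spirit of the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell, and Oleszkiewicz (2010).

Put $\theta=4e^{-u}$ and let $\mu=\mu^{\mathcal E}$ be as in Lemma 4. The quantity $q=\|\mu\|_2^2/n$ is the expected overlap of two samples conditioned on $\mathcal E$. By (3), $q\le1-2\gamma+o(1)\le(1-\gamma)^2$. The variables $Y_j=\mu(\omega_j)$ are independent, symmetric, bounded by 1, and have variance $q$.

For parameters $D$ and $\zeta$, let $I_j=\sum_{S\ni j,\,|S|\le D}\hat f(S)^2$ and $J=\{j:I_j>\zeta\}$. Since $\sum_jI_j\le D$, we have $|J|\le D/\zeta$. Obtain $Y'$ from $Y$ by replacing each $Y_j$ with $j\notin J$ by an independent uniform element of $\{\pm\sqrt q\}$.

Take a smooth $\psi$ with $\mathbf 1_{(-\infty,\theta]}\le\psi\le\mathbf 1_{(-\infty,2\theta]}$. Under either $Y$ or $Y'$, replacing $f$ by $f^{\le D}$ has $L^2$ error at most $(1-\gamma)^D$. Now replace the coordinates one at a time. Their first three moments agree, so step $j$ changes $\mathbb E\psi(f^{\le D})$ by at most $\|\psi^{(4)}\|_\infty\mathbb E(\partial_jf^{\le D})^4$. Bonami's inequality, applied after conditioning on absolute values, bounds this fourth moment by $9^DI_j^2$. Therefore
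$$\Pr[f(Y)\le\theta]\le\Pr[f(Y')\le2\theta]+2\|\psi'\|_\infty(1-\gamma)^D+\|\psi^{(4)}\|_\infty9^DD\zeta .$$

Choose $D$ and then $\zeta$ so that the last two terms total at most $e^{-\gamma u}/4$ for every integer $u\le u_0$. Take $t\ge D/\zeta$. Given $Y_J$, the function $f(Y_J,\cdot)$ is an average of restrictions of at most $t$ variables, so its mean is at least $p$. Lemma 3 gives
$$\Pr[f(Y')\le2\theta]\le\sqrt8\,e^{-\gamma u}/p,$$
and Lemma 4 completes the proof. ∎

*Proof of Corollary 1.* By Example 1, Theorem 1 with parameter $p/2$ covers all arities above some $k_0(p,\epsilon)$. Increase $d$ to at least $k_0$ and decrease $\delta$ below $2^{-k_0}$. For the remaining arities, the hypothesis then forces $f=g$. ∎

The upper bounds use the tendency of solutions to align with the majority vote of the literals, which is familiar from $k$-SAT (Achlioptas and Peres 2004; Coja-Oghlan and Panagiotou 2013).

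Let $\ell$ be a linear form on $\mathbb R^k$ whose coefficient vector has norm 1. Given $m$ random constraints, with $m$ of order $n$, define $\xi\in\mathbb R^n$ by $\langle\xi,\sigma\rangle=\sum_\omega\ell_\omega(\sigma)$. Then $\|\xi\|_2^2$ has mean $m$ and variance $O_k(n)$, so it is at most $2m$ with high probability. On this event, for $a>0$, any measure supported on $\{\langle\xi,\sigma\rangle\ge am\}$ has mean $\mu$ and expected overlap satisfying
$$\mathbb ER=\|\mu\|_2^2/n\ge a^2m/(2n).\tag{11}$$

**Lemma 6.** *Let $\varphi$ be a constraint function of mean $P>0$. Suppose every probability measure $\nu$ on a set $\mathcal A$ of assignments has $\mathrm{Var}_\omega\,\nu(\varphi_\omega)\ge V$. Then $\mathcal A$ contains a solution of $C_\varphi(n,m)$ with probability at most $(|\mathcal A|P^m)^{1/2}e^{-Vm/8}$.*

*Proof.* For $x\in[0,1]$,
$$\sqrt x\le\sqrt P+\frac{x-P}{2\sqrt P}-\frac{(x-P)^2}8 .$$
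Apply this to the fraction of the current solutions in $\mathcal A$ that survive the next constraint. Each constraint multiplies the expected square root of their number by at most $\sqrt Pe^{-V/8}$. Markov's inequality gives the result. ∎

*Proof of Theorem 2.* Let $D\in\{d+1,d+2\}$ be even, and let $K$ be a large odd integer. On disjoint blocks $x,y^1,\dots,y^D$ of $K$ variables each, define
$$h=\mathbf 1\Big\{\sum_jx_j\ge\sqrt K\Big\},\qquad \varphi=\frac12\Big(1+\prod_{b=1}^D\operatorname{sign}\sum_jy^b_j\Big),\qquad \chi=\frac12\Big(1+\prod_{b,j}y_j^b\Big).$$
Put $f=h\varphi$ and $g=h\chi$. Both agree with $h/2$ up to degree $d$. As $K\to\infty$, their means tend to about $0.079$, even after fixing any bounded number of variables. So they are $(1/20,t')$-robust for any prescribed $t'$ once $K$ is large.

We always have $\Phi_f(m,\beta)\ge\log2-\beta m/n$. Proposition 2 with $s=1/10$ therefore gives $r_f>r_0$ for an absolute constant $r_0>0$.

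Let $m=rn$ with $r\ge r_0$, and suppose $C_f(n,m)$ is satisfiable with probability bounded away from zero along some sequence of $n$. Then $r<1$. The instance consists of $m$ constraints of type $h$ and $m$ independent constraints of type $\varphi$. Let $\mathcal A$ be the solution set of the former.

By (11) with $a=1$, with high probability every measure on $\mathcal A$ has $\mathbb ER\ge r_0/2$. The $\pm1$-valued majority function is odd and has first-level Fourier weight at least $1/2$. Its noise stability at $R$ thus has absolute value at least $|R|/2$. By (1) and Jensen's inequality, Lemma 6 applies with $V=\frac14(r_0/4)^D$. Consequently, with probability bounded away from zero,
$$|\mathcal A|\ge2^me^{Vm/8}\ge2^me^{10sn},\qquad\text{where }s=Vr_0/80.$$

Take $\beta_0$ from Proposition 2 for this $s$, and condition on such an $\mathcal A$. Starting from $|\mathcal A|$, insert the weights of $m$ independent $\chi$-constraints one at a time, and call the resulting sum $Z'$. As in Lemma 1, each step lowers $\mathbb E\log(e^{2sn}+Z')$ by at most
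$$\log2+e^{\beta_0}(1-2\gamma)^{DK/2}+o(1)\le\log2+s$$
when $K$ is large. The final expectation is at least $9sn$.

The weighted count for $g$ is at least $Z'$. Concentration, first conditionally on $\mathcal A$ and then unconditionally, gives $\Phi_g(m,\beta_0)\ge9s-o(1)$. Adding $sn/\beta_0$ more constraints lowers this by at most $s$. By Proposition 2, $C_g(n,(r+s/\beta_0)n)$ is satisfiable with high probability along the same sequence. Hence $r_g\ge r_f+s/\beta_0\ge r_f+e^{-Cd}$. ∎

*Proof of Theorem 3.* Take $s,\beta_0,t$ as in the proof of Theorem 1. That proof shows that $(p,t)$-robust $f$ and $g$, of any arities, satisfy $|r_f-r_g|\le\epsilon$ whenever
$$|\Phi_f(m,\beta_0)-\Phi_g(m,\beta_0)|\le s+o(1)\qquad\text{for all }m\le n/p.\tag{12}$$
We reduce (12) to finitely many statistics of $F=1-f$.

Let $\Pi_\ell$ be the set of laws of vectors $X\in\{-1,1\}^\ell$ with $\mathbb EX^a=0$ and $\mathbb E|\mathbb E[X^a\mid X^{-a}]|\le1-2\gamma$ for every $a$. Here $X^{-a}$ denotes the other coordinates. For independent $X_1,\dots,X_k$ with law $\pi$, put
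$$\Lambda_f(\pi)=\mathbb E\prod_{a=1}^\ell F(X^a_1,\dots,X^a_k).$$

Draw $\sigma^1,\dots,\sigma^\ell$ independently from a diffuse $\nu$, and let $\pi$ be the joint law of their values at a uniform literal. Then $\mathbb E_\omega\nu(F_\omega)^\ell=\mathbb E\Lambda_f(\pi)$. Only boundedly many vectors arise by applying a boolean function coordinatewise to the samples other than $\sigma^a$. By (3), with high probability $\sigma^a$ has overlap at most $1-2\gamma$ with all of them. Hence $\pi\in\Pi_\ell$ with high probability.

Adding one constraint changes $\log(e^{2sn}+Z)$ by
$$-\sum_{\ell\ge1}\frac{\lambda^\ell}{\ell}\,\nu(F_\omega)^\ell,\qquad\lambda=\frac{(1-e^{-\beta_0})Z^-}{e^{2sn}+Z^-}\le1-e^{-\beta_0}.$$
Truncate this series and replace constraints one at a time. We obtain $\ell_0$ and $\zeta>0$, depending only on $p$ and $\epsilon$, such that (12) holds whenever $|\Lambda_f-\Lambda_g|\le\zeta$ on $\Pi=\bigcup_{\ell\le\ell_0}\Pi_\ell$.

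Next we show that the functions $\Lambda_f$ are equicontinuous. Replace $F$ by $G=T_{1-\kappa}F$ in factor $a$, and condition on the inputs of the other factors. The variables $\mathbb E[X^a_j\mid X^{-a}_j]$ are independent and centered, with variance at most $1-2\gamma$. So the squared change in $\Lambda_f$ is at most
$$\max_i\,(1-(1-\kappa)^i)^2(1-2\gamma)^i\le\kappa/\gamma.$$

After smoothing every factor, change the law of $X_j$ from $\pi$ to $\pi'$, one $j$ at a time, expanding the product in $X_j^1,\dots,X^\ell_j$. Terms of degree at most one have unchanged expectation. By Cauchy–Schwarz, each other term changes by at most $\|\pi-\pi'\|_1\|\partial_jG\|_2^2$. Since $\sum_j\|\partial_jG\|_2^2\le1/\kappa$, for $\pi,\pi'\in\Pi_\ell$ we get
$$|\Lambda_f(\pi)-\Lambda_f(\pi')|\le2\ell\sqrt{\kappa/\gamma}+2^\ell\|\pi-\pi'\|_1/\kappa .$$
There is therefore a finite set $\mathcal N\subset\Pi$, independent of the functions, on which agreement within $\zeta/2$ implies agreement within $\zeta$ on $\Pi$.

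Choose finitely many $(p,t)$-robust functions whose vectors $(\Lambda_g(\pi))_{\pi\in\mathcal N}$ form a $\zeta/8$-net, in the maximum norm, of all such vectors. The table stores these vectors and the corresponding thresholds. The algorithm estimates the vector of $f$ to within $\zeta/8$ by sampling, and outputs the threshold of the nearest entry. That entry is within $3\zeta/8$ of the true vector, so the output is within $\epsilon$ of $r_f$. ∎

*Proof of Theorem 4.* For part 1, write $P=\hat f(\emptyset)$ and assume $W=W(f)>0$. Let $r=r_{f,\mathrm{up}}-c'W^2$ and $m=rn$, with $c'$ small in terms of $p$. Then $r\ge c$ and $2^nP^m\le p^{-c'W^2n}$.

Define $\xi$ from the first $m/2$ constraints, using $\ell(u)=W^{-1/2}\sum_j\hat f(\{j\})u_j$. Conditioned on a fixed $\sigma$ being a solution, the terms $\ell_\omega(\sigma)$ are independent. They have mean $\sqrt W/P\ge\sqrt W$ and satisfy $\mathbb Ee^{|\ell_\omega(\sigma)|}\le4/p$. By Bernstein's inequality, the expected number of solutions with $\langle\xi,\sigma\rangle<m\sqrt W/4$ is at most $2^nP^me^{-cWm}=o(1)$.

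Let $\mathcal A$ be the set of solutions of the first $m/2$ constraints with $\langle\xi,\sigma\rangle\ge m\sqrt W/4$. By (11), with high probability every measure on $\mathcal A$ has $\mathbb ER\ge rW/16$. All moments $\mathbb ER^j=\|\mathbb E\sigma^{\otimes j}\|_2^2/n^j$ are nonnegative. By (1), Lemma 6 therefore applies to the other $m/2$ constraints with $V=rW^2/16$. Since $\mathbb E|\mathcal A|\le2^nP^{m/2}$, a solution in $\mathcal A$ exists with probability at most
$$(2^nP^m)^{1/2}e^{-Vm/16}+o(1)=o(1).$$

For part 2, a noise sensitive sequence is eventually $(p/2,t)$-robust for every $t$. Fix a small $\epsilon>0$, and put $s=\epsilon p/8$ and $m=(r_{f,\mathrm{up}}-\epsilon)n$. For the constant function with value $P$, the weighted count is at least $2^nP^m\ge e^{8sn}$. By Lemma 1, $\Phi_f(m,\beta_0)\ge5s$ far enough along the sequence. Proposition 2 gives $r_f\ge r_{f,\mathrm{up}}-\epsilon$.

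For part 3, we use the theorem of Benjamini, Kalai, and Schramm (1999) that a sequence of monotone boolean functions with $W\to0$ is noise sensitive. With parts 1 and 2, it shows that $r_{f,\mathrm{up}}-r_f\to0$ if and only if $W\to0$. Taking $x_j=\hat f(\{j\})$ in (2) gives $\Delta\ge W$. Conversely, if $W\to0$, then the second-level Fourier weight also tends to zero. The matrix $\mathbb E[f(u)uu^T]-PI$ then tends to zero in operator norm, so (2) gives $\Delta\le2W/p$ eventually. ∎

### B.2 Sampling Without Replacement

Wei and Ermon forbid repeated variables within a constraint and duplicate constraints. For fixed $k\ge2$ and $m=O(n)$, our instance has neither with probability bounded away from zero. Conditioned on this event, it has their distribution. So satisfiability with probability bounded away from zero passes from their model to ours, and statements holding with high probability pass from ours to theirs. Each comparison above goes from the first kind of statement to the second, so the theorems hold in both models.
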